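\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\newtheorem{theorem}{Theorem}

\newcommand{\st}[1]{\mathbf{#1}}
\newcommand{\rel}[1]{\mathsf{#1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\conexp}{co\textsc{NExpTime}\xspace}
\newcommand{\contwoexp}{co\textsc{N2ExpTime}\xspace}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A note on the multiplicities of CQ-definable relations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Let $S$ be a non-empty set of elements of a finite relational structure
$\st I$. The \emph{multiplicity spectrum} of $S$ consists of the positive
integers $n$ for which some connected conjunctive query $q(x)$, evaluated on
$\st I$ with duplicates retained, returns every element of $S$ exactly $n$
times and returns nothing else. Here a query is a finite structure with a
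distinguished element $x$, and it returns $a$ once for each homomorphism to
$\st I$ that sends $x$ to $a$. (A component not containing $x$ would merely
rescale the answer.) Which sets of integers are multiplicity spectra?

When duplicates are discarded, definability by a conjunctive query (CQ) is
\conexp-complete. This is due to Willard~\cite{Willard}, and ten Cate and
Dalmau~\cite{CD} proved it for unary queries over one binary relation, by way
of the product homomorphism problem. Barcel\'o~\cite{Barcelo} recently showed
that fitting a CQ to examples with prescribed multiplicities is
\conexp-complete if the multiplicities are in unary and \contwoexp-complete if
they are in binary. In these problems the structures are part of the input. As
observed in~\cite{CD}, the product homomorphism problem becomes easy once only
finitely many structures are available. We show that, with multiplicities, a
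single fixed graph carries the full complexity, and we determine exactly which
spectra occur.

Let $\cE$ be the following family of sets of positive integers. A set $X$ is in
$\cE$ if there is a class $\cK$ of square matrices over a finite alphabet such
that
\[X=\{n\mid \cK\text{ contains an $n$-by-$n$ matrix}\}\]
and the $n$-by-$n$ matrices \emph{outside} $\cK$ are recognized by a
non-deterministic Turing machine in time $2^{O(n)}$. Thus, with time measured
in the value of $n$,
\[\mathrm{coNTIME}(2^{O(n)})\ \subseteq\ \cE\ \subseteq\ \mathrm{coNTIME}(2^{O(n^2)}).\]
All structures below are finite, connected structures are non-empty, and
$\hom(\st Q,\st A)$ is the number of homomorphisms from $\st Q$ to $\st A$.

\begin{theorem}\label{thm:main}
A set of positive integers is a multiplicity spectrum if and only if it is
closed under multiplication and belongs to $\cE$. In more detail:
\begin{enumerate}
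\item every multiplicity spectrum is closed under multiplication and belongs to
$\cE$;
\item for every $X\in\cE$ there are two-sorted structures
$\st A_1,\dots,\st A_8$ such that, for $n\geq1$, the equations
$\hom(\st Q,\st A_1)=\dots=\hom(\st Q,\st A_8)=n$ have a connected solution
$\st Q$ if and only if $n\in X$, and a non-empty solution if and only if $n$ is
a product of one or more members of $X$;
\item every $X\in\cE$ that is closed under multiplication is the multiplicity
spectrum of a set of nine vertices in a simple undirected graph.
\end{enumerate}
\end{theorem}

This is a counterpart of the theorem of Jones and Selman~\cite{JS}, by which
the spectra of first-order sentences are the sets in
$\mathrm{NTIME}(n^{O(1)})$. Definability with multiplicity one is essentially
the notion of unique primitive positive definability studied by Lagerkvist and
Nordh~\cite{LN}.

Theorem~\ref{thm:main}.1 starts from the familiar passage to a power of
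$\st I$ (see~\cite{Willard}). It gives a finer bound than membership in
\conexp, which is what an exact characterization requires.
Theorem~\ref{thm:main}.2 is the main step. Following~\cite{Willard,CD}, we
obtain an exponential grid inside a product, with one factor for each digit.
Here, however, we cannot supply the factors. They are the $n$ homomorphisms
from the unknown query to one fixed structure, and counting has to force them
into the right shape. Theorem~\ref{thm:main}.3 follows from
Theorem~\ref{thm:main}.2 by an encoding that preserves counts.

We give two applications, neither of which assumes that queries are connected.
There is a fixed simple graph $H$ for which it is \contwoexp-complete to
decide, given $k$ in binary, whether some graph has exactly $k$ homomorphisms
to $H$. And it is undecidable whether a given set of vertices of a given graph
has a CQ-definition that returns all its members equally often.

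\section{Proof of Theorem~\ref{thm:main}.1}\label{sec:upper}

\begin{proof}
Gluing two queries at their free variable multiplies the multiplicities, so the
spectrum of $S$ is closed under multiplication.

Given $n$, put $k=n|S|$, and let $s$ be an element of $\st I^k$ that lists each
member of $S$ exactly $n$ times, in some fixed order. We identify subsets of
$\st I^k$ with the substructures they induce. A \emph{key} is a subset that
contains $s$ and on which the projections $\pi_1,\dots,\pi_k$ are pairwise
distinct. A key is \emph{exact} if it is connected and the projections are its
only homomorphisms to $\st I$.

The number $n$ is in the spectrum if and only if there is an exact key. Indeed,
an exact key is a suitable query, with free variable $s$. Conversely, take a
suitable query and list its homomorphisms $h_1,\dots,h_k$ so that
$h_i(x)=\pi_i(s)$. The image $Z$ of $h=(h_1,\dots,h_k)$ is a connected key. If
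$g:Z\to\st I$ is a homomorphism, then $g\circ h=h_i=\pi_i\circ h$ for some $i$,
and so $g=\pi_i$ on $Z$.

Every key contains a key with at most $k$ elements: start from $s$ and keep
adding an element that separates two projections not yet separated. Such a
small key is described by $k^2=|S|^2n^2$ elements of $\st I$, and hence by an
$n$-by-$n$ matrix over a fixed alphabet. Let $\cK$ consist of the matrices that
describe a key contained in an exact key. The spectrum is the set of orders of
the matrices in $\cK$. Whether a matrix describes a key is easily checked, so
it remains to recognize the keys $Y$ that lie in no exact key. Start with
$Z=\st I^k$ and repeat the following steps.
\begin{enumerate}
\item[(i)] Replace $Z$ by its connected component containing $s$. If
$Y\not\subseteq Z$, accept.
\item[(ii)] Guess a map $g:Z\to\st I$. Reject unless $g$ is a homomorphism and
is not a projection.
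\item[(iii)] If $g$ agrees on $Y$ with no projection, accept. Otherwise it
agrees on $Y$ with exactly one $\pi_i$. Replace $Z$ by
$\{z\in Z\mid g(z)=\pi_i(z)\}$.
\end{enumerate}
Each completed round shrinks $Z$, so every run takes time $2^{O(n)}$.

Suppose that $Y$ lies in an exact key $Z^*$. Then $Z^*\subseteq Z$ is an
invariant. Step (i) preserves it because $Z^*$ is connected. In step (iii), the
restriction of $g$ to $Z^*$ is a projection, and its values on $Y$ determine
which one. Hence no run accepts. Suppose instead that $Y$ lies in no exact key.
Whenever step (ii) is reached, $Z$ is a connected key containing $Y$, so it is
not exact and a successful guess exists. Hence some run accepts.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}.2}\label{sec:lower}

\begin{proof}
Let $X\in\cE$ be given by a class $\cK$ of matrices over $\Sigma$, with rows
and columns numbered from $0$. We first turn $\cK$ into a tiling problem.

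Take a one-tape machine for the complement of $\cK$ that runs in time
$2^{O(n)}$, and choose $b\geq4$ so that it uses at most $b^n$ tape cells for
all $n\geq1$. The numbers $b^i+2b^j$ with $0\leq i,j<n$ are distinct and
smaller than $b^n$. Let $M$ be a non-deterministic linear bounded automaton
which, on a word $u\in\Sigma^{b^n}$, computes $n$, extracts the matrix
$w(i,j)=u[b^i+2b^j]$, and simulates the machine on $w$. This takes time
$2^{O(n)}$, so we can choose $d\geq2$ such that $M$ stops in fewer than $d^n$
steps for all $n\geq1$.

The usual encoding of computations by tilings (see~\cite{vEB}) now gives a
finite set of tiles, each carrying a letter of $\Sigma$, with horizontal and
vertical compatibility relations and with sets of tiles allowed in the lower
left and upper right corners. It has the property that the rectangle of width
$b^n$ and height $d^n$ has a valid tiling whose bottom row spells $u$ if and
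only if $M$ accepts $u$. Two corners suffice to control all four sides. For
each side, give the tiles a flag that is propagated parallel to that side and
forbids a neighbour beyond it, and require the appropriate flags in the two
corners.

Our structures have two sorts, \emph{positions} and \emph{cells}. Either sort
may be empty, and homomorphisms preserve sorts. With $p,p'$ ranging over
positions and $c,c'$ over cells, the relations are
\[\rel{Next}(p,p'),\quad \rel{First}(p,c),\quad \rel{Last}(p,c),\quad
\rel{Right}(p,c,c'),\quad \rel{Up}(p,c,c'),\quad \rel{Entry}_a(p,p',c),\]
where $a\in\Sigma$. Positions and cells occurring in $\rel{First}$ are called
\emph{initial}, and those occurring in $\rel{Last}$ are called \emph{final}.

For an $n$-by-$n$ matrix $w$, the connected structure $\st D_w$ has positions
$0,\dots,n-1$ and cells $(x,y)$ with $0\leq x<b^n$ and $0\leq y<d^n$. Its facts
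are the following, with digits numbered from $0$:
\begin{itemize}
\item $\rel{Next}(j,j+1)$ for $j<n-1$, $\rel{First}(0,(0,0))$, and
$\rel{Last}(n-1,(b^n-1,d^n-1))$;
\item $\rel{Right}(j,(x,y),(x+1,y))$, where $j$ indexes the least significant
base-$b$ digit of $x$ that differs from $b-1$;
\item $\rel{Up}(j,(x,y),(x,y+1))$, where $j$ indexes the least significant
base-$d$ digit of $y$ that differs from $d-1$;
\item $\rel{Entry}_{w(i,j)}(i,j,(b^i+2b^j,0))$ for all $i,j$.
\end{itemize}
The structure $\st B$ has a single position, with a $\rel{Next}$-loop, and its
cells are the tiles. On the cells, $\rel{Right}$ and $\rel{Up}$ express
compatibility, $\rel{First}$ and $\rel{Last}$ express the corner conditions,
and $\rel{Entry}_a$ says that the tile carries the letter $a$. Therefore
\begin{equation}\label{eq:tiling}
\hom(\st D_w,\st B)=0\quad\Longleftrightarrow\quad w\in\cK.
\end{equation}

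Next we define the structures that will control the shape of $\st Q$. In each
description, an unmentioned sort has one element, and the relations contain all
tuples that meet the stated conditions.
\begin{itemize}
\item $\st W$ has positions $-,0,+$ and
$\rel{Next}=\{(-,-),(-,0),(0,+),(+,+)\}$. Initial positions must be $-$ or $0$,
and final ones must be $0$ or $+$. The structures $\st W_0$ and $\st W_-$ are
the same, except that initial positions must be $0$, respectively $-$.

\item $\st L$ has positions $0,1$, its relation $\rel{Next}$ is $\leq$, and
initial positions must be $0$.

\item $\st T=\st T_1\times\st T_2$. In $\st T_1$ both sorts are $\{0,1\}$,
$\rel{First}=\{(1,1)\}$, $\rel{Next}$ is $\leq$, and $\rel{Right}$ and
$\rel{Up}$ require $c\leq c'$. In $\st T_2$ the positions are $0,1$,
$\rel{Next}$ is $\geq$, and final positions must be $1$.

\item $\st N_t$, for $t=1,2$, is a disjoint union of structures indexed by
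$\alpha\in\Sigma^t$. In each of them, a position consists of a sign in
$\{-,0,+\}$ and a label in $\Sigma^t$. The signs obey the conditions of
$\st W$, and initial positions must have label $\alpha$. Moreover,
$\rel{Entry}_a(p,p',c)$ requires that $p'$ has label $(a,\dots,a)$ if $p$ has
sign $0$.

\item $\st F$ has the positions of $\st W$, subject to the same conditions. Its
cells are the pairs of digits $(u,v)$ with $0\leq u<b$ and $0\leq v<d$. Initial
cells must be $(0,0)$ and final cells must be $(b-1,d-1)$. The relation
$\rel{Right}$ consists of all triples of the forms
\[(+,(b-1,v),(0,v)),\qquad (0,(u,v),(u+1,v)),\qquad (-,(u,v),(u,v)),\]
with $u<b-1$ in the second form. The relation $\rel{Up}$ acts in the same way
on the second digit, with $d$ in place of $b$. Finally,
$\rel{Entry}_a(p,p',c)$ requires $c=([p=0]+2[p'=0],\,0)$, where brackets denote
truth values.
\end{itemize}
Writing $+$ for disjoint union, we let $\st A_1,\dots,\st A_8$ be
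\[\st W,\qquad \st W\times\st T,\qquad \st L,\qquad \st W_0+\st W_-,\qquad
\st N_1,\qquad \st N_2,\qquad \st F,\qquad \st W+\st B.\]

Call a structure \emph{accessible} if every position lies on a
$\rel{Next}$-walk from an initial position to a final one, and every cell can
be reached from an initial cell by $\rel{Right}$ and $\rel{Up}$ steps. A
non-empty accessible structure has an initial position. We make three
observations about a connected structure $\st Q$.
\begin{enumerate}
\item[(a)] $\hom(\st Q,\st T)\geq1$, with equality if and only if $\st Q$ is
accessible. Indeed, the constant map $1$ is a homomorphism to $\st T_1$, and
the least homomorphism is the indicator function of the elements reachable from
initial ones. The same holds, backwards, for $\st T_2$.

\item[(b)] For $h:\st Q\to\st W$, a \emph{labelling for $h$} is a map from
positions to $\Sigma$ that is constant on the initial positions and sends $p'$
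to $a$ whenever $\rel{Entry}_a(p,p',c)$ holds and $h(p)=0$. Let $e(h)$ be the
number of labellings for $h$. If $\st Q$ is accessible, then
$\hom(\st Q,\st N_t)=\sum_h e(h)^t$.

\item[(c)] A homomorphism to $\st F$ gives one to $\st W$ by forgetting the
values of the cells. If $\st Q$ is accessible, each homomorphism to $\st W$
arises in at most one way. This is because, in $\st F$, there is only one
initial cell, and the last argument of $\rel{Right}$ or $\rel{Up}$ is
determined by the first two.
\end{enumerate}

\begin{trivlist}
\item \textbf{Claim 1:} if $w\in\cK$ is an $n$-by-$n$ matrix, then
$\hom(\st D_w,\st A_i)=n$ for all $i$.
\end{trivlist}

The homomorphisms from $\st D_w$ to $\st W$ are the maps
$h_\ell(j)=\sgn(j-\ell)$ for $0\leq\ell<n$. One of them is a homomorphism to
$\st W_0$ and the others are homomorphisms to $\st W_-$. The homomorphisms to
$\st L$ are the indicator functions of the $n$ sets $\{j\mid j>\ell\}$. The
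structure $\st D_w$ is accessible. The only labelling for $h_\ell$ is row
$\ell$ of $w$, and $h_\ell$ lifts to $\st F$ by sending each cell to its pair
of $\ell$-th digits. The claim now follows from (a)--(c) and~\eqref{eq:tiling}.

\begin{trivlist}
\item \textbf{Claim 2:} if $\hom(\st Q^*,\st A_i)=n\geq1$ for all $i$, then
$\hom(\st Q,\st W)\in X$ for every connected component $\st Q$ of $\st Q^*$.
\end{trivlist}

Counts multiply over components, and here they are all positive. So, if
$\hom(\st Q,\st A_i)\leq\hom(\st Q,\st A_j)$ holds for every component $\st Q$,
then equality holds for every component. We use this repeatedly, carrying out
each step for all components at once. Write $m=\hom(\st Q,\st W)$. Comparing
$\st A_1$ with $\st A_2$ and with $\st A_8$ shows that $\st Q$ is accessible
and that $\hom(\st Q,\st B)=0$.

\emph{Ordering the homomorphisms.} For $h:\st Q\to\st W$, let $U(h)$ be the set
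of positions with value $0$ or $+$, and let $P(h)$ be the set of those with
value $+$. A walk from an initial to a final position must take the value $0$,
so $P(h)\subsetneq U(h)$. A position with value $+$ is not initial, and so it
has a predecessor. It follows that $P(h)$ is exactly the set of successors of
members of $U(h)$. Dually, the positions with value $-$ are exactly the
predecessors of positions outside $P(h)$. Hence each of $U(h)$ and $P(h)$
determines $h$.

Call a set of positions a \emph{tail} if it is closed under successors and
contains no initial position. Tails correspond to homomorphisms to $\st L$, and
each $P(h)$ is a tail. Thus $m\leq\hom(\st Q,\st L)$. Equality follows, and so
every tail is $P(h)$ for a unique $h$. Similarly,
$\hom(\st Q,\st W_0+\st W_-)\leq m$, and equality shows that each $h$ sends the
initial positions either all to $0$ or all to $-$.

In the first case $U(h)$ contains every position, so at most one $h$ is of this
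kind. In the second case $U(h)$ is a tail, so $U(h)=P(h')$ for a unique $h'$.
The partial map $h\mapsto h'$ is injective, strictly enlarges $U$, and is
undefined for at most one $h$. It therefore arranges all $m$ homomorphisms in a
single chain $h_{m-1}\mapsto\dots\mapsto h_0$, where $h_0$ is of the first
kind. Since the empty set is a tail, we get
\[\{\text{all positions}\}=U(h_0)\supsetneq P(h_0)=U(h_1)\supsetneq\dots
\supsetneq P(h_{m-1})=\emptyset.\]
Each position $p$ thus has a \emph{level} $\lambda(p)\in\{0,\dots,m-1\}$ such
that
\begin{equation}\label{eq:level}
h_\ell(p)=\sgn(\lambda(p)-\ell)\qquad\text{for all }\ell,
\end{equation}
and every level is occupied. Initial positions have level $0$ and final
positions have level $m-1$. If $\rel{Next}(p,p')$ holds, then
$h_{\lambda(p)}(p')=+$ and no $h_\ell$ maps $(p,p')$ to $(-,+)$, so
$\lambda(p')=\lambda(p)+1$. In particular, all positions of level $0$ are
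initial. A position $p$ of level $j\geq1$ is alone on its level, because
$\{p\}\cup P(h_j)$ is a tail and hence equals $P(h_{j-1})$. Consequently, every
labelling is constant on each level.

\emph{Reading off a matrix.} We have $\sum_h e(h)\leq\sum_h e(h)^2$. By (b),
comparing $\st A_5$ with $\st A_6$ gives $e(h)\leq1$ for all $h$. Then
$\sum_h e(h)\leq m$, and comparing $\st A_5$ with $\st A_1$ gives $e(h)=1$ for
all $h$. Define an $m$-by-$m$ matrix by letting $w(\ell,j)$ be the value on
level $j$ of the labelling for $h_\ell$. Whenever $\rel{Entry}_a(p,p',c)$ holds
in $\st Q$, we then have $a=w(\lambda(p),\lambda(p'))$.

\emph{Mapping into the grid.} By (c), comparing $\st A_7$ with $\st A_1$ shows
that each $h_\ell$ lifts to a homomorphism $f_\ell:\st Q\to\st F$. Send each
position $p$ to $\lambda(p)$, and send each cell $c$ to the cell of $\st D_w$
whose pair of $\ell$-th digits is $f_\ell(c)$ for every $\ell$. We check that
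this is a homomorphism from $\st Q$ to $\st D_w$. It preserves $\rel{Next}$,
$\rel{First}$ and $\rel{Last}$, by the properties of $\lambda$ and the
definition of $\st F$. Suppose that $\rel{Right}(p,c,c')$ holds, and let
$j=\lambda(p)$. By~\eqref{eq:level}, in passing from $c$ to $c'$, the
horizontal digits below $j$ change from $b-1$ to $0$, digit $j$ grows by one,
and all other digits stay the same. This is a $\rel{Right}$-fact of $\st D_w$,
and $\rel{Up}$ is symmetric. If $\rel{Entry}_a(p,p',c)$ holds, then $c$ is sent
to $(b^{\lambda(p)}+2b^{\lambda(p')},0)$, and we have seen that $a$ is the
correct letter.

Since $\st Q$ has no homomorphism to $\st B$, neither does $\st D_w$.
By~\eqref{eq:tiling}, $w\in\cK$, and so $m\in X$. This proves Claim~2.

The two claims give the statement about connected solutions. They also give the
one about non-empty solutions, since counts multiply over disjoint unions.
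\end{proof}

\section{Proof of Theorem~\ref{thm:main}.3}\label{sec:graphs}

\begin{proof}
We encode the structures of Section~\ref{sec:lower} as simple graphs, using a
rigid graph to mark the role of each vertex. This method goes back to
Hedrl\'{\i}n and Pultr, and our rigid graph is a variant of those
in~\cite[Chapter~4]{HN}. We also have to account for queries that do not encode
any structure.

The \emph{incidence graph} of $\st A$ has a vertex for each element of $\st A$,
and vertices $(R,t,0),\dots,(R,t,r)$ for each tuple $t$ in an $r$-ary relation
$R$. For $1\leq i\leq r$, the vertex $(R,t,i)$ is adjacent to $(R,t,0)$ and to
the $i$-th component of $t$. The \emph{kind} of an element is its sort, and the
kind of $(R,t,i)$ is $(R,i)$. Number the kinds $1,\dots,s$ and put $N=24s$.

Let $\Pi$ be the graph on $\{0,\dots,N\}$ with the \emph{short} edges $\{i,j\}$
for $|i-j|\in\{1,2\}$, and with two further edges $\{0,5\}$ and $\{0,N\}$. The
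connected graph $\Gamma(\st A)$ consists of $\Pi$, the incidence graph of
$\st A$, and edges joining each vertex of kind $\kappa$ to the vertices
$8\kappa$ and $8\kappa+5$ of $\Pi$. Its \emph{root} is the vertex $0$ of $\Pi$.

Let $\st 1$ be the structure with one element of each sort and all possible
facts, and let $C=\Gamma(\st 1)$. The graph $C$ has one vertex of each kind.
There is a natural homomorphism $\Gamma(\st A)\to C$, which fixes $\Pi$ and
preserves kinds.

\begin{trivlist}
\item \textbf{Claim 3:} the natural homomorphism is the only homomorphism from
$\Gamma(\st A)$ to $C$.
\end{trivlist}

Let $f$ be any homomorphism. Incidence graphs are bipartite, and the triangles
of $C$ are precisely the sets $\{i,i+1,i+2\}$ in $\Pi$. So $f$ maps short edges
to short edges, and $f(i+3)\equiv f(i)\pmod 3$. The only edge of $\Pi$ whose
ends are congruent modulo $3$ is $\{0,N\}$, and hence
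$\{f(0),f(N)\}=\{0,N\}$. The walk $f(0),f(2),\dots,f(N)$ covers the distance
$N$ with $N/2$ short edges. It follows that $f$ is the identity or the reversal
$i\mapsto N-i$ on the even vertices, and then on all of $\Pi$. The edge
$\{0,5\}$ excludes the reversal. Finally, the only common neighbour of
$8\kappa$ and $8\kappa+5$ in $C$ is the vertex of kind $\kappa$. This proves
Claim~3.

Given a graph $G$ and a homomorphism $\gamma:G\to C$, say that a homomorphism
$G\to\Gamma(\st A)$ \emph{lies over} $\gamma$ if composing it with the natural
homomorphism gives $\gamma$.

\begin{trivlist}
\item \textbf{Claim 4:} there is a structure $\st Q_\gamma$ such that, for
every $\st A$, the number of homomorphisms $G\to\Gamma(\st A)$ lying over
$\gamma$ is $\hom(\st Q_\gamma,\st A)$.
\end{trivlist}

Give each vertex of $G$ outside $\gamma^{-1}(\Pi)$ the kind of its image. Take
an element for each vertex whose kind is a sort. For each vertex $v$ of a kind
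$(R,i)$, take a tuple $t_v$ of fresh elements and put it in $R$. For an edge
between vertices $v,v'$ of kinds $(R,0)$ and $(R,i)$, identify $t_v$ with
$t_{v'}$ componentwise. For an edge between a vertex $v$ of kind $(R,i)$ and an
element, identify that element with the $i$-th component of $t_v$. Call the
result $\st Q_\gamma$. A homomorphism over $\gamma$ is a choice of an element
or tuple of $\st A$ for each of these vertices, subject to exactly these
identifications, since edges that meet $\gamma^{-1}(\Pi)$ are preserved
automatically. This proves Claim~4.

For $G=\Gamma(\st D)$ and the natural $\gamma$, the construction returns a copy
of $\st D$. By Claim~3, we therefore have
\begin{equation}\label{eq:full}
\hom(\Gamma(\st D),\Gamma(\st A))=\hom(\st D,\st A),
\end{equation}
and all homomorphisms counted on the left preserve the root.

Now let $X\in\cE$ be closed under multiplication, and take
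$\st A_1,\dots,\st A_8$ from Theorem~\ref{thm:main}.2. Put
\[\st I=\Gamma(\st A_1)+\dots+\Gamma(\st A_8)+(\Gamma(\st A_1)\times C)+\Pi.\]
Let $S$ consist of the roots of the first eight summands and the pair of roots
in the ninth. Note that the last summand is $\Gamma$ of the empty structure.

If $n\in X$, let $\st D$ be a connected structure with $\hom(\st D,\st A_i)=n$
for all $i$. By Claim~3 and~\eqref{eq:full}, the query $\Gamma(\st D)$, with
its root as the free variable, returns each member of $S$ exactly $n$ times and
nothing else.

Conversely, suppose that a connected query has this answer for some $n\geq1$.
It has no loops and the directions of its edges are immaterial, so we regard it
as a simple graph $G$ with a distinguished vertex $x$. Comparing the first and
ninth summands shows that exactly one homomorphism $\gamma:G\to C$ sends $x$ to
the root. A homomorphism $G\to\Gamma(\st A)$ therefore sends $x$ to the root if
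and only if it lies over $\gamma$. By Claim~4,
$\hom(\st Q_\gamma,\st A_i)=n$ for all $i$. The root of the last summand is not
returned, so $\st Q_\gamma$ is non-empty. Thus $n$ is a product of one or more
members of $X$, and hence $n\in X$.
\end{proof}

\section{Application: counting homomorphisms to a fixed graph}

For a simple graph $H$, let $\Spec(H)$ be the set of all numbers $\hom(G,H)$
with $G$ a simple graph. Its positive members are the possible non-zero answers
to Boolean conjunctive queries on $H$ when duplicates are counted. Value sets
of other counting functions are studied by Chan and Pak~\cite{CP}. The opposite
problem, in which the sources are given and the target is unknown, is the
homomorphism reconstructibility problem of~\cite{BHRSS,GGHS}. That problem is
in \textsc{NExpTime}, and it is \textsc{NP}-hard for a fixed finite set of
sources~\cite{BHRSS}. A single fixed target can be much harder.

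\begin{theorem}\label{thm:fixed}
A set $X$ of positive integers has the form $\{n\geq1\mid p(n)\in\Spec(H)\}$,
for a simple graph $H$ and a polynomial $p$ with non-negative integer
coefficients, if and only if $X\in\mathrm{coNTIME}(2^{n^{O(1)}})$. Moreover,
there is a simple graph $H$ such that $\Spec(H)$, written in binary, is
\contwoexp-complete under polynomial-time many-one reductions.
\end{theorem}

\begin{proof}
For the upper bounds, let $k\geq1$ and repeat the argument of
Section~\ref{sec:upper} in $H^k$, omitting the element $s$, the connectivity
requirement, and step (i). To certify that $k\notin\Spec(H)$, run the procedure
on each of the $2^{O(k^2)}$ keys with at most $k$ elements. Hence
$\Spec(H)\in\mathrm{coNTIME}(2^{O(k^2)})$.

For the converse, suppose first that $X\in\cE$, and take
$\st A_1,\dots,\st A_8$ from Theorem~\ref{thm:main}.2. A polynomial with
non-negative integer coefficients and no constant term can be evaluated on
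graphs, using disjoint unions and direct products. For connected $G$, the map
$\hom(G,\cdot)$ commutes with such evaluations~\cite{Lovasz}. (Polynomials are
encoded by counts in a related way in~\cite{IR,BHRSS}.) The polynomial
$\langle x,y\rangle=2(x+y)^2+x$ is injective on pairs of non-negative integers.
Write $\langle x,y,z,\dots\rangle$ for
$\langle x,\langle y,z,\dots\rangle\rangle$, and put
\[H=2\,\langle C,\Gamma(\st A_1),\dots,\Gamma(\st A_8),\Gamma(\st 1+\st 1)\rangle,
\qquad p(n)=2\,\langle 1,n,\dots,n,2\rangle.\]

If $n\in X$ and $\st D$ is a connected solution as in
Theorem~\ref{thm:main}.2, then $\hom(\Gamma(\st D),H)=p(n)$
by~\eqref{eq:full}. Conversely, suppose that $\hom(G,H)=p(n)$. Each component
of $G$ contributes an even factor, while $p(n)\equiv2\pmod4$. So $G$ is
connected, and injectivity determines each of the ten counts. In particular,
there is a unique homomorphism $\gamma:G\to C$. By Claim~4,
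$\hom(\st Q_\gamma,\st A_i)=n$ for all $i$, and
$\hom(\st Q_\gamma,\st 1+\st 1)=2$. The last equation says that
$\st Q_\gamma$ is connected, and therefore $n\in X$.

If $X\in\mathrm{coNTIME}(2^{O(n^r)})$, apply this construction to
$\{n^r\mid n\in X\}$, which is in $\cE$, and use the polynomial $p(n^r)$.

Finally, by padding, there is a \contwoexp-complete set of binary words whose
complement is recognized non-deterministically in time $2^{O(2^\ell)}$ on words
of length $\ell$. Represent a word $u$ by the integer $n$ with binary expansion
$1u$. The resulting set of integers is in
$\mathrm{coNTIME}(2^{O(n)})\subseteq\cE$, and $u\mapsto p(n)$ is a
polynomial-time reduction to $\Spec(H)$ for the corresponding graph $H$.
\end{proof}

\section{Application: uniform CQ-definability}

Call $S$ \emph{uniformly definable} if some conjunctive query returns all
elements of $S$ the same positive number of times and returns nothing else.
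Equivalently, a uniformly random row of the answer is a uniformly random
element of $S$. Definability is decidable when multiplicities are ignored (see
\cite{Willard,CD}) and when they are prescribed~\cite{Barcelo}. It ceases to be
so if we ask only that they be equal.

\begin{theorem}
It is undecidable whether a given set of nine vertices of a given simple graph
is uniformly definable.
\end{theorem}

\begin{proof}
Deleting the components of a query that do not contain the free variable
preserves uniformity. So $S$ is uniformly definable if and only if its
multiplicity spectrum is non-empty. Given a Turing machine, let $X$ be the set
of all $n\geq1$ such that it halts on the empty input within $n$ steps. This
set is closed under multiplication. It belongs to $\cE$ by direct simulation,
using matrices over a one-letter alphabet, and both the simulator and its time
bound can be computed from the machine. The constructions of
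Sections~\ref{sec:lower} and~\ref{sec:graphs} are effective in these data. They
produce a graph and a set of nine vertices whose multiplicity spectrum is $X$,
and $X$ is non-empty exactly when the machine halts.
\end{proof}

\end{document}
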